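\documentclass[aps,prapplied,twocolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\chan}{\mathcal{L}^{\kappa,N_B}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Elementary proof of the high-noise optimality of phase encoding for entanglement-assisted communication}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pre-shared entanglement raises the classical capacity of a thermal-loss bosonic channel even when the noise is strong. Shi, Zhang, and Zhuang found that uniform phase modulation of a two-mode squeezed vacuum attains the entanglement-assisted capacity up to $O(1/N_B^2)$, as the noise photon number $N_B$ grows at fixed transmissivity and signal power. Here, we give a short proof of their theorem. The gap between the capacity and the Holevo information of the encoding equals the classical mutual information of two photon counts, and we bound it with a geometric series and Jensen's inequality. No special functions or Fock-basis matrix elements are evaluated. The resulting bound is explicit, holds for every $N_B>0$ and every signal power, and has the optimal order in $N_B$ as $N_B\to\infty$. A separate short argument gives the same high-noise asymptotics for binary and higher-order phase-shift keying.
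\end{abstract}

\maketitle

\section{Introduction}

Entanglement shared in advance lets a quantum channel carry more classical information. The highest rate is the entanglement-assisted (EA) capacity $C_E$~\cite{bennett2002}, which is known in closed form for the thermal-loss bosonic channel~\cite{holevo2001,bennett2002,holevo2003}. Shi, Zhang, and Zhuang~\cite{shi2020} discovered that a very simple encoding approaches it. When the signal arm of a two-mode squeezed vacuum (TMSV) is given a uniformly random phase, the Holevo information $\chi$ at the receiver is $C_E+O(1/N_B^2)$ as the noise $N_B$ grows with the other parameters fixed. Both quantities are of order $1/N_B$.

The difficulty is that $\chi$ contains the entropy of a non-Gaussian mixture. Reference~\cite{shi2020} expresses the eigenvalues of this mixture through hypergeometric functions, expands them for large noise, and sums the resulting double series for the entropy. The truncation is supported there by a normalization check. Later work heterodynes the received signal and analyzes the displaced thermal states left in the idler, recovering the leading term of $C_E$ at low brightness~\cite{shi2022,shi2023}. Non-asymptotic lower bounds on $\chi$ are also available, again based on hypergeometric functions; see the result restated as Proposition~3.5 of Ref.~\cite{shen2026}.

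This paper contributes 1) an elementary proof of the theorem of Ref.~\cite{shi2020}, through an explicit bound on $C_E-\chi$ valid for all $N_B>0$ (Section~\ref{sec:main}); 2) consequences of that bound for weak signals and lossy entanglement distribution (Section~\ref{sec:consequences}); and 3) a proof of the high-noise optimality of binary phase-shift keying (BPSK), which Ref.~\cite{shi2020} observed numerically (Section~\ref{sec:discrete}). All rates are Holevo informations, so they presume an optimal joint receiver. We do not revisit the receiver designs of Ref.~\cite{shi2020}.

\section{Overview}

We estimate the difference $C_E-\chi$ directly. The entropy of the Gaussian output state cancels in this difference. What remains is the mutual information between the number $n$ of photons sent and the number $m$ received. It therefore suffices to show that, behind strong noise, a Fock state $\ket{n}$ is hard to tell from the vacuum. For thermal inputs, the relevant overlap of output distributions is a geometric series. Thermal states are generating functions for Fock states, so the overlap for Fock inputs is read off as a coefficient.

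These ingredients have precedents. The cancellation is the familiar fact that dephasing in the local eigenbases raises the entropy by exactly as much as it lowers the mutual information; this quantity is the measurement-induced disturbance of Ref.~\cite{luo2008}. The use of thermal states as generating functions follows Jabbour and Cerf~\cite{jabbour2021}. The overlap formula that we need, the case $n=n'$ of Eq.~\eqref{eq:overlap}, is contained in Lemma~3 of Tan, Anderson, Bullock, and Bash~\cite{tan2026}, who derived it for covert signaling from Laguerre integrals and Meixner orthogonality. What we add is the reduction of the theorem of Ref.~\cite{shi2020} to this overlap, and a derivation of the overlap in a few lines.

\section{Thermal-loss channels: Preliminaries}
\label{sec:prelim}

Throughout, $0<\kappa<1$ and $N_S,N_B>0$. The channel $\chan$ acts as
\begin{equation}
\hat a_R=\sqrt{\kappa}\,\hat a_S+\sqrt{1-\kappa}\,\hat a_B,
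\label{eq:channel}
\end{equation}
with $\hat a_B$ thermal of mean photon number $N_B/(1-\kappa)$. A thermal state of mean $x\ge0$ has the photon-number distribution
\begin{equation}
p_x(n)=\frac{x^n}{(1+x)^{n+1}},\qquad n=0,1,2,\dots,
\end{equation}
and the entropy $g(x)=(x+1)\log_2(x+1)-x\log_2x$. Note that $g'(x)=\log_2(1+1/x)$. We write $S$, $H$, and $D$ for the von Neumann, Shannon, and relative entropies, all in bits.

Two properties follow at once from Eq.~\eqref{eq:channel}. First, the noise is phase invariant, so the channel commutes with the rotations $\hat U_\theta=e^{i\theta\hat a^\dagger\hat a}$. The image of a Fock state is thus rotation invariant, and hence diagonal:
\begin{equation}
\chan(\proj{n})=\sum_m W_n(m)\proj{m}.
\label{eq:W}
\end{equation}
This defines the probability distributions $W_n$. Second, a thermal input of mean $x$ yields a thermal output of mean $N_B+\kappa x$, that is,
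\begin{equation}
\sum_n p_x(n)\,W_n=p_{N_B+\kappa x}.
\label{eq:thermal}
\end{equation}
In particular, $W_0=p_{N_B}$. We need nothing else about $W_n$.

Let $\hat\rho_{RI}$ be the state obtained by sending the signal mode of the TMSV
\begin{equation}
\ket{\psi}_{SI}=\sum_n\sqrt{p_{N_S}(n)}\,\ket{n}_S\ket{n}_I
\end{equation}
through the channel. Its marginals are thermal, with means $N_S'=\kappa N_S+N_B$ and $N_S$, and its cross correlation is $\langle\hat a_R\hat a_I\rangle=C_p=\sqrt{\kappa N_S(N_S+1)}$. Like Ref.~\cite{shi2020}, we start from the standard formula for the EA capacity at mean input photon number $N_S$~\cite{holevo2001,bennett2002,holevo2003}:
\begin{align}
C_E&=g(N_S)+g(N_S')-S(\hat\rho_{RI}),
\label{eq:CE}\\
S(\hat\rho_{RI})&=g(N_S-\delta)+g(N_S'-\delta),
\label{eq:gauss}
\end{align}
where
\begin{equation}
\delta=\frac{2C_p^2}{T+\sqrt{T^2-4C_p^2}},\qquad T=N_S+N_S'+1.
\label{eq:delta}
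\end{equation}
The two arguments of $g$ in Eq.~\eqref{eq:gauss} are called $A_-$ and $A_+$ in Ref.~\cite{shi2020}.

\section{Optimality of phase modulation}

\subsection{Rate with perfect pre-shared entanglement}
\label{sec:main}

The sender applies $\hat U_\theta$ to the signal, with $\theta$ uniform on $[0,2\pi)$. The receiver then holds $\hat\rho^\theta_{RI}=\hat U_\theta\hat\rho_{RI}\hat U_\theta^\dagger$, where $\hat U_\theta$ acts on $R$. These states all have the same entropy, so their Holevo information is
\begin{equation}
\chi=S(\bar\rho_{RI})-S(\hat\rho_{RI}),\qquad \bar\rho_{RI}=\E_\theta\,\hat\rho^\theta_{RI}.
\label{eq:chi}
\end{equation}

\begin{theorem}
For all $0<\kappa<1$ and $N_S,N_B>0$, uniform phase modulation of the TMSV satisfies
\begin{equation}
0\le C_E-\chi\le\frac{\kappa^2N_S(2N_S+1)}{N_B(N_B+1)\ln2}.
\label{eq:bound}
\end{equation}
As $N_B\to\infty$ with $\kappa$ and $N_S$ fixed,
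\begin{align}
\chi&=C_E+O(1/N_B^2)\nonumber\\
&=\frac{\kappa N_S(N_S+1)}{N_B}\log_2\Big(1+\frac1{N_S}\Big)+O(1/N_B^2).
\label{eq:asymptotic}
\end{align}
\end{theorem}

Equation~\eqref{eq:asymptotic} is the main result of Ref.~\cite{shi2020}, where it appears as Eq.~(11). The proof has three steps.

\subsubsection{The gap is a classical mutual information}

Averaging over $\theta$ turns the TMSV into the mixture $\sum_np_{N_S}(n)\proj{n}_S\otimes\proj{n}_I$. By Eq.~\eqref{eq:W},
\begin{equation}
\bar\rho_{RI}=\sum_{n,m}p_{N_S}(n)W_n(m)\,\proj{m}_R\otimes\proj{n}_I.
\end{equation}
Thus $S(\bar\rho_{RI})=H(n,m)$ for a random pair with the law $p_{N_S}(n)W_n(m)$. By Eq.~\eqref{eq:thermal}, its marginals are $p_{N_S}$ and $p_{N_S'}$. Subtracting Eq.~\eqref{eq:chi} from Eq.~\eqref{eq:CE} gives
\begin{equation}
C_E-\chi=H(n)+H(m)-H(n,m)=I(n;m),
\label{eq:gap}
\end{equation}
which is nonnegative.

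For nonnegative sequences $u$ and $v$, define the overlap
\begin{equation}
\langle u,v\rangle=\sum_m\frac{u(m)v(m)}{W_0(m)}.
\end{equation}
Jensen's inequality gives $D(W_n\|W_0)\le\log_2\langle W_n,W_n\rangle$. Hence
\begin{align}
I(n;m)&=\sum_np_{N_S}(n)D(W_n\|W_0)-D(p_{N_S'}\|W_0)\nonumber\\
&\le\sum_np_{N_S}(n)\log_2\langle W_n,W_n\rangle.
\label{eq:jensen}
\end{align}

\subsubsection{The overlap comes from a geometric series}

Put $\epsilon=\kappa^2/[N_B(N_B+1)]$. Take $x,y\ge0$ with $\epsilon xy<1$, and let $a=N_B+\kappa x$ and $b=N_B+\kappa y$. The sum defining $\langle p_a,p_b\rangle$ is geometric, and it equals
\begin{equation}
\frac{N_B(N_B+1)}{N_B(a+1)(b+1)-(N_B+1)ab}=\frac1{1-\epsilon xy}.
\end{equation}
Expanding $p_a$ and $p_b$ by Eq.~\eqref{eq:thermal}, we obtain
\begin{equation}
\sum_{n,n'}p_x(n)p_y(n')\langle W_n,W_{n'}\rangle=\sum_{k\ge0}\epsilon^kx^ky^k.
\label{eq:generating}
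\end{equation}
On the right, insert the binomial series $x^k=\sum_n\binom nk p_x(n)$, and likewise for $y^k$. All terms are nonnegative, so the sums may be reordered freely. After multiplication by $(1+x)(1+y)$, both sides are convergent power series in $x/(1+x)$ and $y/(1+y)$. They agree for all small $x,y\ge0$, so their coefficients agree:
\begin{equation}
\langle W_n,W_{n'}\rangle=\sum_{k\ge0}\binom nk\binom{n'}k\epsilon^k.
\label{eq:overlap}
\end{equation}
Since $\binom nk^2\le n^{2k}/k!$, it follows that $\langle W_n,W_n\rangle\le e^{\epsilon n^2}$. Equations~\eqref{eq:gap} and~\eqref{eq:jensen} now give
\begin{equation}
C_E-\chi\le\frac{\epsilon}{\ln2}\sum_nn^2p_{N_S}(n)=\frac{\epsilon N_S(2N_S+1)}{\ln2}.
\end{equation}
This proves Eq.~\eqref{eq:bound}, and with it the first line of Eq.~\eqref{eq:asymptotic}.

\subsubsection{The leading term}

As $N_B\to\infty$ we have $T=N_B+O(1)$, so Eq.~\eqref{eq:delta} gives $\delta=C_p^2/N_B+O(1/N_B^2)$. By Eqs.~\eqref{eq:CE} and~\eqref{eq:gauss},
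\begin{equation}
C_E=[g(N_S)-g(N_S-\delta)]+[g(N_S')-g(N_S'-\delta)].
\label{eq:brackets}
\end{equation}
The first bracket is $\delta\,g'(N_S)+O(\delta^2)$. The second lies between $0$ and $\delta\,g'(N_S'-\delta)=O(1/N_B^2)$. Therefore $C_E=C_p^2\,g'(N_S)/N_B+O(1/N_B^2)$, which gives the second line of Eq.~\eqref{eq:asymptotic} and completes the proof. \hfill$\square$

\subsection{Tightness, weak signals, and lossy entanglement distribution}
\label{sec:consequences}

The order $1/N_B^2$ of the gap cannot be improved. Keep only the term $n=0$ in $I(n;m)=\sum_np_{N_S}(n)D(W_n\|p_{N_S'})$, and integrate $\partial_bD(p_a\|p_b)=(b-a)/[b(b+1)\ln2]$ from $b=a=N_B$ to $b=N_S'$. This gives
\begin{equation}
C_E-\chi\ge\frac{\kappa^2N_S^2}{2(N_S+1)N_S'(N_S'+1)\ln2}.
\end{equation}

The theorem also controls weak signals. By concavity of $g$, Eq.~\eqref{eq:brackets} implies $C_E\ge\delta\,g'(N_S)$. Moreover, $\delta\ge C_p^2/T$ and $T\le(N_B+1)(2N_S+1)$. Combining these with Eq.~\eqref{eq:bound} yields
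\begin{equation}
1-\frac{\chi}{C_E}\le\frac{\kappa(2N_S+1)^2}{N_B(N_S+1)\ln(1+1/N_S)}.
\label{eq:relative}
\end{equation}
So $\chi/C_E\to1$ as $N_B\to\infty$, uniformly over $\kappa$ and over bounded $N_S$. The same inequality shows that $\chi/C_E\to1$ as $N_S\to0$ at any fixed $N_B>0$. This recovers the low-brightness optimality of Refs.~\cite{shi2022,shi2023}, which is the regime of covert communication. For example, at $\kappa=0.1$, $N_B=10$, and $N_S=10^{-3}$, phase modulation falls short of the capacity by less than $0.15\%$.

Finally, suppose that the signal reaches the sender through a pure-loss channel of transmissivity $0<\kappa_0\le1$, and that the source brightness is raised to $N_S/\kappa_0$ to compensate. As noted in Ref.~\cite{shi2020}, the loss commutes with the modulation, so the overall channel is $\mathcal L^{\kappa_0\kappa,N_B}$. Apply the theorem with $(\kappa,N_S)$ replaced by $(\kappa_0\kappa,N_S/\kappa_0)$. For fixed $\kappa$, $\kappa_0$, and $N_S$, the Holevo information is
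\begin{equation}
\frac{\kappa N_S}{N_B}\Big(1+\frac{N_S}{\kappa_0}\Big)\log_2\Big(1+\frac{\kappa_0}{N_S}\Big)+O(1/N_B^2),
\end{equation}
in agreement with Eq.~(13) of that paper.

\subsection{Discrete phase modulation}
\label{sec:discrete}

With finitely many phases, $\bar\rho_{RI}$ is no longer diagonal in the Fock basis. High-noise optimality nevertheless persists whenever the phase factor has zero mean.

\begin{proposition}
Let $0<\kappa<1$, $N_S>0$, and $N_B>\kappa$. If $\theta$ has any distribution with $\E\,e^{i\theta}=0$, the Holevo information in Eq.~\eqref{eq:chi} satisfies
\begin{equation}
0\le C_E-\chi\le\frac{4\kappa^2(N_S+1)^2}{(N_B-\kappa)^2\ln2}.
\label{eq:discrete}
\end{equation}
\end{proposition}

Consequently, Eq.~\eqref{eq:asymptotic} holds for any $L\ge2$ equally spaced and equally likely phases, including BPSK. Unlike Eq.~\eqref{eq:bound}, this bound does not vanish as $N_S\to0$, so it gives no analog of Eq.~\eqref{eq:relative} for weak signals. The derivation is in Appendix~\ref{app:discrete} and plays no part in the proof of the theorem.

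\section{Conclusion}

On a thermal-loss channel, uniform phase modulation of a TMSV misses the EA capacity by exactly the information that the received photon number carries about the transmitted one. We bounded this information using only the fact that thermal inputs give thermal outputs. The resulting inequality holds for all $N_B>0$ and yields both the high-noise theorem of Ref.~\cite{shi2020} and the optimality of phase encoding in the weak-signal limit.

\appendix

\section{Holevo information for zero-mean phase constellations}
\label{app:discrete}

Put $\nu=N_B-\kappa>0$ and $\gamma=C_p/N_S$. Let $\beta$ and $w$ be circular complex Gaussian variables of mean zero, independent of each other and of $\theta$, with $\E|\beta|^2=N_S$ and $\E|w|^2=\nu$. Set
\begin{equation}
\alpha=e^{i\theta}\gamma\beta^*+w.
\end{equation}
Given $\theta$, we have $\E|\alpha|^2=N_S'$ and $\E\,\alpha\beta=e^{i\theta}C_p$, while $\alpha^2$, $\beta^2$, and $\alpha\beta^*$ have mean zero. A zero-mean Gaussian state is determined by its second moments, so $\hat\rho^\theta_{RI}$ is a mixture of coherent states,
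\begin{equation}
\hat\rho^\theta_{RI}=\E\big[\proj{\alpha}_R\otimes\proj{\beta}_I\;\big|\;\theta\big].
\end{equation}

The marginals of this state do not depend on $\theta$. By Eqs.~\eqref{eq:CE} and~\eqref{eq:chi}, $C_E-\chi$ is therefore the quantum mutual information of $\bar\rho_{RI}$. Relative entropy cannot increase under a channel~\cite{uhlmann1977}. Applying this to the preparation $(\alpha,\beta)\mapsto\ket\alpha\ket\beta$ gives
\begin{equation}
0\le C_E-\chi\le I(\alpha;\beta)\le\E_\beta\,D(f_\beta\|\varphi).
\label{eq:classical}
\end{equation}
Here $\varphi(z)=e^{-|z|^2/\nu}/(\pi\nu)$ is the density of $w$, and $f_\beta(z)=\E_\theta\,\varphi(z-e^{i\theta}\gamma\beta^*)$ is the density of $\alpha$ given $\beta$. The last inequality is the change of reference distribution used in Eq.~\eqref{eq:jensen}.

We finish with the standard two-copy calculation for Gaussian mixtures~\cite{ingster2003}. Completing the square gives
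\begin{equation}
\int\frac{\varphi(z-u)\varphi(z-v)}{\varphi(z)}\,d^2z=e^{2\,\mathrm{Re}(uv^*)/\nu}.
\end{equation}
Let $\theta'$ be an independent copy of $\theta$, and put $c=\cos(\theta-\theta')$ and $t=2\gamma^2|\beta|^2/\nu$. Then $\E\,c=|\E\,e^{i\theta}|^2=0$, and $e^{tc}\le\cosh t+c\sinh t$ by convexity. Hence
\begin{equation}
\int\frac{f_\beta(z)^2}{\varphi(z)}\,d^2z=\E_{\theta,\theta'}\,e^{tc}\le\cosh t\le e^{t^2/2}.
\end{equation}
By Jensen's inequality, $D(f_\beta\|\varphi)\le2\gamma^4|\beta|^4/(\nu^2\ln2)$. Inserting this in Eq.~\eqref{eq:classical}, with $\E|\beta|^4=2N_S^2$ and $\gamma^2N_S=\kappa(N_S+1)$, proves Eq.~\eqref{eq:discrete}. \hfill$\square$

\end{document}
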